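# Non-Gaussian factors remove the dimension floor in transfer learning for factor-augmented sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the factor-augmented sparse linear model, Fu and Jiang (2025) found a minimax lower bound of order $s/p^2$ that no amount of target or source data can reduce. We show that this floor is tied to Gaussian and nearly Gaussian factors, and we determine what replaces it. Suppose that the domains share their coefficients, and that domain $k$ has $n_k$ observations and factors whose non-Gaussianity is at least $\delta_k$. If each $\delta_k$ is zero or at least a constant multiple of $p^{-1/2}$, then under explicit sample size conditions the minimax squared error is
$$
\frac{s\log p}{\sum_k n_k}+\min\Big\{\frac{s}{p^2},\ \frac{s\log p}{\sum_k n_k\delta_k^2}\Big\}
$$
up to constants. A polynomial-time estimator attains this rate by regressing differences of paired observations, with signed weights that depend on their sums. It needs only four moments. The idiosyncratic components may be dependent and non-Gaussian, the errors may be heteroscedastic, and every domain may be high-dimensional. We also cover weak factors and small source-target contrasts. With heteroscedastic errors, the threshold $p^{-1/2}$ is necessary up to a logarithmic factor.

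## 1 Introduction

Auxiliary samples are valuable in high-dimensional regression because they reduce variance. When a target and its sources have nearly the same $s$-sparse coefficient vector, the squared error falls to $s\log p/N$, where $N$ is the combined sample size (Li et al., 2022; Tian and Feng, 2023). In economic and biological data, however, the covariates are often driven by latent factors that also act on the response. The factor-augmented regression model (FARM) of Fan et al. (2024) describes this by
$$
y=x^\top\beta+f^\top\varphi+\mathcal E,\qquad x=Bf+u, \tag{1.1}
$$
where $f\in\mathbb R^r$ collects the factors and $u\in\mathbb R^p$ is idiosyncratic. The same equations define the dense confounding model of Ćevid et al. (2020) and Guo et al. (2022).

Fu and Jiang (2025) developed transfer learning for (1.1) and discovered a limit to it. With pervasive factors and $\|\varphi\|_2\asymp1$, every estimator has worst-case squared error at least of order $s/p^2$, whatever the value of $N$. We call this term the *floor*. It arises because a small change in $B$ can be absorbed by the covariance of $u$, and then offset in the response by a change in $\beta$. Those authors observe that further restrictions on the model are needed to remove it.

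Related limits appear elsewhere. Inference in factor-augmented regression usually requires $\sqrt n/p\to0$ (Bai and Ng, 2006), and a term of order $1/p$ occurs in the prediction lower bound of Chai et al. (2026). Chen et al. (2025) remove shared confounding from the source-target difference, but must still deconfound the sources.

The parameter points behind the floor have exactly Gaussian factors, whereas financial and macroeconomic factors are often skewed or heavy-tailed. This raises two questions. Does the floor survive for such factors? If it does not, how much data is needed to get below it?

We answer both through a symmetry of pairs. Take two independent observations from one domain and exchange their idiosyncratic components. The sum $x+x'$ is unchanged, while $u-u'$ changes sign. Consequently $f-f'$ and $u-u'$ stay uncorrelated under any weighting by a function of $x+x'$, whatever the law of $u$. For a broad class of non-Gaussian factors, a signed weight of mean one makes the weighted covariance of $f-f'$ exactly zero. Under that weight, the regression of $y-y'$ on $x-x'$ has no confounding. We call the resulting procedure Pair-FARM.

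Several ingredients have a long history. Identification through non-Gaussianity goes back to Reiersøl (1950), and the characterization of normality behind our index goes back to Lukacs (1942). Independent component analysis uses Hessians of the log characteristic function (Yeredor, 2000) and scatter matrices of pairwise differences (Oja et al., 2006). Its noisy versions typically assume Gaussian noise (Belkin et al., 2013) or independence restrictions among noise coordinates (Bonhomme and Robin, 2009). We assume neither. Our weights play the part of the observed variance regimes in Rigobon (2003). The iteration combines hard thresholding (Jain et al., 2014) with robust gradients computed on fresh samples (Prasad et al., 2020).

The main results are the following.

- **A Sharp Minimax Rate beyond the Floor.** We prove matching upper and lower bounds. A domain contributes $n_k$ observations toward reaching the floor and $n_k\delta_k^2$ toward going below it. Non-Gaussian sources can therefore identify a coefficient that a Gaussian target cannot identify with unlimited data.
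- **An Estimator with No Residual Confounding Term.** For a fixed factor law with positive index, Pair-FARM attains the rate of unconfounded sparse regression without any upper limit on $N$ relative to the factor strength. It allows heavy tails and, for pervasive factors, up to order $p^2$ small sources with unrelated loadings.
- **A Threshold for Usable Non-Gaussianity.** For factor strength $\lambda$, the gain is available when $\lambda\delta_k^2\gtrsim1$. The whole floor returns when $\lambda\delta_k^2\log N\lesssim1$ in every domain.

**Notation:** For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum. We write $A_{j\cdot}$ for row $j$, $\operatorname{adj}$ for the adjugate, and $z_I$ for $z$ with the coordinates outside $I$ set to zero. The map $\mathcal T_m$ keeps the $m$ largest coordinates in absolute value. Unless stated otherwise, $c$ and $C$ are small and large positive constants depending only on $r,v_0,\Upsilon,\iota$ below.

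## 2 Preliminaries and Model Setup

Domain $0$ is the target, and domains $1,\dots,K$ are the informative sources. The domains are independent, and domain $k$ supplies $n_k$ independent copies of
$$
y^{(k)}=x^{(k)\top}w^{(k)}+f^{(k)\top}\varphi^{(k)}+\mathcal E^{(k)},\qquad x^{(k)}=B_kf^{(k)}+u^{(k)}.
$$
We estimate $\beta=w^{(0)}$ and put $N=\sum_kn_k\ge3$. The index $k$ is dropped when one domain is under discussion.

**Assumption 1.** In every domain:

(a) $f$ and $u$ are independent and centered, $\operatorname{cov}(f)=I_r$, and $\mathbb E(\mathcal E\mid f,u)=0$.

(b) $\|a^\top f\|_{L^4}$, $\|a^\top u\|_{L^4}$, $\|\mathcal E\|_{L^4}$ and $\|\varphi\|_2$ are at most $v_0$, for all unit vectors $a$.

(c) $B^\top B\succeq\lambda I_r$ and $\max_j\|B_{j\cdot}\|_2^2\le\Upsilon\lambda/p$.

(d) $\Sigma_u=\operatorname{cov}(u)$ satisfies $\Sigma_u\succeq\iota I_p$ and $\|\Sigma_u\|_1\le M$.

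The constants $r,v_0,\Upsilon,\iota$ are fixed, with $v_0,\Upsilon,1/\iota$ sufficiently large in terms of $r$. The quantities $\lambda\in[1,p]$ and $M\in[2,\infty]$ may vary. The floor in this generality is
$$
\psi=\frac1\lambda\Big(1\wedge\frac{sM^2}{p}\Big).
$$
We assume throughout that $\psi\le s\lambda/p$, which holds if $M\le\lambda$ or $s\lambda^2\ge p$.

Fu and Jiang (2025) take $\lambda\asymp p$ and $M\asymp1$, so that $\psi\asymp s/p^2$. They also assume that $f$ and $u$ are independent, and in addition require sub-Gaussian tails and independent errors. The choice $M=\infty$ restricts only the eigenvalues of $\Sigma_u$ and gives $\psi=1/\lambda$.

For a variable $a$ and its independent copy $a'$, write $a_\pm=(a\pm a')/\sqrt2$. If $f$ is Gaussian, then $f_+$ and $f_-$ are independent. We measure non-Gaussianity by
$$
\delta(f)^2=\min_{Q\in\mathbb R^{r\times r}}\int_{\|\xi\|_2\le1}\Big|\mathbb E\big[(1-f_-^\top Qf_-)\,e^{i\xi^\top f_+}\big]\Big|^2d\xi. \tag{2.1}
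$$
This index is rotation invariant. The next lemma shows that it is positive for many standard factor laws, including multivariate $t$ laws.

**Lemma 2.1.**

(a) If $f$ has independent coordinates, in particular if $r=1$, then $\delta(f)=0$ if and only if some coordinate is Gaussian. Moreover $\delta(f)\ge c\min_a\|\operatorname{Im}\Lambda_a''\|_{L^2[0,1/2]}$, where $\Lambda_a$ is the log characteristic function of $f_a$.

(b) If $f$ is spherically symmetric, then $\delta(f)=0$ if and only if $f$ is Gaussian.

(c) If $f$ is bounded, then $\delta(f)>0$.

We need only a rough proxy for the factors. From $m$ observations, and with a large constant $C_0$, form
$$
\hat\Sigma=\frac1m\sum_{i=1}^m\Big(1\wedge\frac{C_0p}{\|x_i\|_2^2}\Big)x_ix_i^\top .
$$
Let $\hat P$ hold its top $r$ eigenvectors and let $\hat D$ be the diagonal matrix of the corresponding eigenvalues. Obtain $A$ from $\hat P\hat D^{-1/2}$ by projecting each row onto the ball of radius $2\sqrt{\Upsilon/(\lambda p)}$. The proxy is $Z=A^\top x$.

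**Lemma 2.2.** If $t\ge1\vee\log p$, $\lambda\ge C$ and $m\ge Ctp/\lambda$, then with probability at least $1-e^{-3t}$,
$$
\text{the singular values of }H=A^\top B\text{ lie in }[1/2,2],\qquad \max_j\|A_{j\cdot}\|_2\le C(\lambda p)^{-1/2}. \tag{2.2}
$$

Let $\mathcal H$ be the space of complex square-integrable functions on $\{\xi\in\mathbb R^r:\|\xi\|_2\le2\}$, with the real inner product $\langle g,h\rangle=\operatorname{Re}\int\bar gh$. Put $e_z(\xi)=e^{i\xi^\top z}$ and $\omega_g(z)=\langle g,e_z\rangle$. Both the supremum norm and the Lipschitz constant of $\omega_g$ are at most $C\|g\|$.

For fixed $A$ and a bounded weight $\omega$, define
$$
m_\omega(w)=\mathbb E\big[\omega(Z_+)\,x_-(y_--x_-^\top w)\big],
$$
$$
\Phi_\omega=\mathbb E[\omega(Z_+)f_-f_-^\top],\qquad \Sigma_\omega=\mathbb E[\omega(Z_+)u_-u_-^\top].
$$

**Lemma 2.3.** Let $A$ satisfy (2.2), let $\lambda\ge C$, and put $d=w^{(k)}-w$.

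(a) $m_\omega(w)=B\Phi_\omega(\varphi+B^\top d)+\Sigma_\omega d$.

(b) If $\omega$ is $L$-Lipschitz, then $\|\Sigma_\omega-\mathbb E\omega(Z_+)\,\Sigma_u\|_2\le CL\lambda^{-1/2}$.

(c) If $\delta(f)>0$, there is $g^\circ\in\mathcal H$ with $\|g^\circ\|\le2^{r+1}/\delta(f)$ such that $\mathbb E\omega_{g^\circ}(Z_+)=1$ and $\Phi_{\omega_{g^\circ}}=0$.

Parts (a) and (c) are exact even though $Z$ measures the factors with error. Together they give $m_{\omega_{g^\circ}}(w)=\Sigma_{\omega_{g^\circ}}d$, in which $\varphi$ does not appear. By (b), this matrix is positive definite once $\lambda\delta(f)^2$ is large. The three lemmas are proved in Appendix B.

## 3 Pair-Reweighted Transfer Learning

### 3.1 Oracle-Pair-FARM Estimation and Minimax Rates

For $\boldsymbol\delta=(\delta_0,\dots,\delta_K)\in[0,1]^{K+1}$, let $\Theta(s,\eta,\boldsymbol\delta)$ consist of all models that satisfy Assumption 1 and
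$$
\|\beta\|_0\le s,\qquad\|\beta\|_2\le N,\qquad\max_k\|w^{(k)}-\beta\|_1\le\eta,\qquad\delta(f^{(k)})\ge\delta_k\ \text{ for all }k.
$$
The bound on $\|\beta\|_2$ serves only to fix the number of iterations. Setting $\delta_k=0$ places no further restriction on domain $k$. Define
$$
N_\delta=\sum_{k=0}^Kn_k\delta_k^2 .
$$

The weight in Lemma 2.3(c) is unknown. We calibrate a substitute by making the proxy nearly uncorrelated with the current residual. Calibration errors need not average out over sources, so we also remove the linear projection of $x$ on $Z$. A determinant does this without plug-in bias.

For $J$ points in a normed space, their *median* is a point among them that minimizes the radius of a ball, centered there, containing more than $J/2$ of the points (Hsu and Sabato, 2016).

**Algorithm 1 (Oracle-Pair-FARM).**

*Input:* the data and $r,s,\lambda,\boldsymbol\delta,t$. Put $\mathcal L=\{k:\delta_k>0\}$, $\alpha_k=n_k\delta_k^2/N_\delta$, $C_1=2\cdot5^rv_0^2$, and
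$$
J=\lceil C_0t\rceil,\quad T=\lceil C_0\log N\rceil,\quad s'=\lceil C_0s\rceil,\quad \nu_\ell=\tfrac14\{T^{-1}+(T-\ell+1)^{-2}\}.
$$

1. **Preprocessing step.** For $k\in\mathcal L$, compute $A_k$ from $\lfloor n_k/3\rfloor$ observations. For each round $\ell\le T$, reserve $2J$ fresh groups, each containing $\lfloor\nu_\ell n_k/\{2J(r+2)\}\rfloor$ blocks. A block consists of one pair and $r$ single observations. This is possible because $\sum_\ell\nu_\ell<2/3$. Set $w_0=0$.

For $\ell=1,\dots,T$, put $R_-=y_--x_-^\top w_{\ell-1}$ and carry out steps 2–4.

2. **Calibration step.** In each domain, use the first $J$ groups. Let $\hat\mu_0\in\mathcal H$ be the median of the group averages of $e_{Z_+}$. For $a=1,\dots,r$, let $\hat\mu_a$ be the median of the group averages of $Z_{-,a}R_-e_{Z_+}$. Set $\omega_k=\omega_{\hat g}$, where
$$
\hat g\in\arg\min\Big\{\sum_{a=1}^r\langle g,\hat\mu_a\rangle^2:\ \|g\|\le\frac{2^{r+1}}{\delta_k},\ |\langle g,\hat\mu_0\rangle-1|\le\frac14\Big\}. \tag{3.1}
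$$
If (3.1) is infeasible, set $\omega_k=1$.

3. **Transferring step.** Use the other $J$ groups. In each block, let $V\in\mathbb R^{p\times r}$ have $a$-th column $xZ_a$, evaluated at the $a$-th single observation. Compute
$$
Y=\omega_k(Z_+)R_-\big\{\det(A_k^\top V)\,x_--V\operatorname{adj}(A_k^\top V)Z_-\big\}.
$$
Let $\bar Y_{k,i}$ be its average in group $i$ of domain $k$. Let $\hat S$ be the coordinatewise median of $\sum_{k\in\mathcal L}\alpha_k\bar Y_{k,i}$ over $i\le J$.

4. **Thresholding step.** Set $w_\ell=\mathcal T_{s'}(w_{\ell-1}+\hat S/C_1)$.

*Output:* $\hat\beta=w_T$.

Problem (3.1) can be restricted to the span of $\hat\mu_0,\dots,\hat\mu_r$, so it is a convex program in $r+1$ variables. The *unweighted* estimator $\hat\beta^{\rm un}$ is the same algorithm run on all domains with $\alpha_k=n_k/N$ and $\omega_k=1$.

**Theorem 3.1.** Let $s\le cp$ and $t\ge1\vee\log\{p(K+1)\log N\}$.

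(a) Suppose that $1\le|\mathcal L|\le s/\psi$, that $N_\delta\ge Cs(1+s\lambda/p)\,t\log N$, and that for every $k\in\mathcal L$,
$$
\lambda\delta_k^2\ge C,\qquad n_k\ge Ct\Big(\frac p\lambda+\frac{\log N}{\delta_k^2}\Big).
$$
Then
$$
\inf_{\Theta(s,\eta,\boldsymbol\delta)}\mathbb P\Big\{\|\hat\beta-\beta\|_2^2\le C\Big(\frac{st}{N_\delta}+\eta^2\Big)\Big\}\ge1-e^{-t}.
$$

(b) Suppose that $\lambda\ge C$, that $N\ge Cs(1+s\lambda/p)\,t\log N$, and that $n_k\ge Ct(p/\lambda+\log N)$ for all $k$. Then, with the same probability,
$$
\|\hat\beta^{\rm un}-\beta\|_2^2\le C\Big(\frac{st}N+\psi+\eta^2\Big).
$$

The bound in (a) contains no floor. Part (b) is of the same kind as existing bounds for factor adjustment and is included to complete the rate. The next theorem shows that the better of the two bounds cannot be improved.

**Theorem 3.2.** Let $1\le s\le cp$, $s\log p\le N$ and $\max_k\delta_k\le c$. Then
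$$
\inf_{\tilde\beta}\sup_{\Theta(s,\eta,\boldsymbol\delta)}\mathbb P\Big\{\|\tilde\beta-\beta\|_2^2\ge c\Big[\frac{s\log(p/s)}N+\Big(\psi\wedge\frac{s\log(p/s)}{N_\delta}\Big)+\Big(\eta^2\wedge\frac{\log p}{n_0}\Big)\Big]\Big\}\ge\frac14,
$$
with $1/0=\infty$. The bound already holds over the submodel with independent sub-Gaussian factors, Gaussian idiosyncratic components and independent Gaussian errors.

**Corollary 3.1.** Fix $\epsilon\in(0,1)$, on which the constants may now depend. Suppose that:

- $p,\lambda\ge C$, $\ s\le p^{1-\epsilon}$, $\ N\le p^{1/\epsilon}$, $\ \psi\log p\le c$, $\ K+1\le s/\psi$ and $\eta^2\le\log p/n_0$;
- $N\ge Cs(1+s\lambda/p)\log^2p$, and $n_k\ge C(p/\lambda+\log p)\log p$ for all $k$;
- for each $k$, either $\delta_k=0$, or $C\lambda^{-1/2}\le\delta_k\le c$ and $n_k\delta_k^2\ge C\log^2p$.

Then the minimax rate in probability for squared $\ell_2$ loss over $\Theta(s,\eta,\boldsymbol\delta)$ is
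$$
\mathcal R=\frac{s\log p}{N}+\min\Big\{\psi,\ \frac{s\log p}{N_\delta}\Big\}+\eta^2. \tag{3.2}
$$
If $\eta=0$, the minimax rate for $\ell_1$ loss is $(s\mathcal R)^{1/2}$. Both rates are unchanged if sub-Gaussian tails and independent errors are imposed.

**Remark 3.1.** Take pervasive factors, $M\asymp1$, $\eta=0$ and $\delta_k=\delta$. The error decreases like $s\log p/N$ until $N\asymp p^2\log p$. It stays at $s/p^2$ until $N\asymp\delta^{-2}p^2\log p$, and then decreases like $s\log p/(N\delta^2)$. For fixed $\delta$ the plateau disappears. Up to order $p^2$ sources are allowed, so all three phases can occur with $n_k\ll p$ in every domain.

**Remark 3.2.** The gain is also visible in a single high-dimensional sample. Let $M=\infty$, $\lambda=p^{1/2}$, $n_0=p^{3/4}$ and $s=O(1)$. The minimax squared error is of order $p^{-1/2}$ when Gaussian factors are allowed, and of order $p^{-3/4}\log p$ for a small fixed $\delta_0>0$.

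The alternatives that prove the middle term of Theorem 3.2 share the covariance matrix of $(x,y)$ for every factor law. A procedure whose large-sample limit depends only on that matrix therefore keeps the floor even for non-Gaussian factors. Principal component adjustment and spectral transformations, followed by the Lasso, use only sample second moments.

**Remark 3.3.** The restriction on $\eta$ retains the range in which the floor matters in Fu and Jiang (2025). If $\eta^2>\log p/n_0$ and $n_0=O(p\log p)$, as in their upper bound, their transfer term is already at least of order $1/p$.

### 3.2 The Threshold for Usable Non-Gaussianity

The condition $\lambda\delta_k^2\ge C$ says that the non-Gaussianity of the factors exceeds the measurement error in the proxy. Below this level, non-Gaussian idiosyncratic components can conceal it.

**Theorem 3.3.** If $1\le s\le cp$ and $\max_k\lambda\delta_k^2\log N\le c$, then
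$$
\inf_{\tilde\beta}\sup_{\Theta(s,0,\boldsymbol\delta)}\mathbb P\big\{\|\tilde\beta-\beta\|_2^2\ge c\psi\big\}\ge\frac14 .
$$

Here $N_\delta$ can be arbitrarily large, so (3.2) does not extend to this range. The construction uses conditionally symmetric, heteroscedastic errors. With independent errors and independent factors, exact non-identifiability requires an exactly Gaussian factor.

**Proposition 3.1.** Let $s\le cp$. Consider two single-domain models that satisfy Assumption 1, have $s$-sparse coefficients and errors independent of $(f,u)$, and give the same law to $(x,y)$. If one of them has independent factors, none of which is Gaussian, then the two coefficient vectors are equal.

## 4 Conclusion

The floor in factor-augmented regression depends on the shape of the factor distribution. Above the threshold $\lambda^{-1/2}$, the price of going below the floor is the replacement of $\sum_kn_k$ by $\sum_kn_k\delta_k^2$, and this price is optimal. Transfer can thus supply identification as well as variance reduction.

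Our analysis relies on the independence of $f$ and $u$, treats $\|\varphi\|_2$ as bounded, and takes the informative set and the class parameters as known. We have not determined the rate in the window $(\lambda\log N)^{-1/2}\lesssim\delta\lesssim\lambda^{-1/2}$, nor below that window when the errors are independent. Adaptation to unknown $\delta_k$, confidence intervals and numerical performance remain to be studied.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 3.1

We choose $C_0$ first and the constants in the hypotheses afterwards.

By Lemma 2.2, (2.2) holds in all domains used, except with probability $e^{-2t}$. Each median is computed from fresh data, so Lemma B.1 applies conditionally on everything computed before it. There are at most $T\{p+(K+1)(r+1)\}$ medians. For large $C_0$, all of them satisfy the conclusion of Lemma B.1 except with probability $e^{-2t}$. We work on these events.

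Fix a round $\ell$. Write $w=w_{\ell-1}$, $\Delta=\beta-w$, $d_k=w^{(k)}-w$, and
$$
\sigma=1+\eta+\big(1+\sqrt{s\lambda/p}\big)\|\Delta\|_2 .
$$
Each group in domain $k$ contains at least $c\nu_\ell n_k/t$ blocks.

**Step 1: bounds within a domain.** Assumption 1 and (2.2) give $\|B\|_2\le C\lambda^{1/2}$ and $\|A\|_2\le C\lambda^{-1/2}$. Every coordinate of $x$ and of $Z$ has $L^4$ norm at most $C$. Since $\|B^\top d_k\|_2\le C\sqrt{\lambda/p}\,\|d_k\|_1$ and $\|d_k\|_1\le\eta+C\sqrt s\|\Delta\|_2$, we have $\|R_-\|_{L^4}\le C\sigma$.

The matrix $\Sigma_Z=\operatorname{cov}(Z)=HH^\top+A^\top\Sigma_uA$ has eigenvalues in $[1/4,5]$. Put
$$
\Gamma=BH^{-1},\qquad\tilde\Gamma=\operatorname{cov}(x)A\Sigma_Z^{-1}.
$$
Because $(I-\Gamma A^\top)B=0$,
$$
\tilde\Gamma-\Gamma=(I-\Gamma A^\top)\Sigma_uA\Sigma_Z^{-1}.
$$
The spectral norm of this matrix is at most $C\lambda^{-1/2}$. The rows of $\Sigma_uA$ have norm at most $CM(\lambda p)^{-1/2}$, and those of $\Gamma A^\top\Sigma_uA$ have norm at most $C(\lambda p)^{-1/2}$. Hence, for $|I|\le s+s'$ and all $q,z$,
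$$
\|\{(\tilde\Gamma-\Gamma)q\}_I\|_2\le C\sqrt\psi\,\|q\|_2,\qquad\|(\Gamma A^\top z)_I\|_2\le C\sqrt{s/p}\,\|z\|_2. \tag{A.1}
$$

**Step 2: the calibrated weights.** Consider part (a). Let $\mu_a$ be the mean estimated by $\hat\mu_a$, and put $q_\omega=A^\top m_\omega(w)$. Then
$$
\langle g,\mu_0\rangle=\mathbb E\omega_g(Z_+),\qquad(\langle g,\mu_a\rangle)_{a=1}^r=q_{\omega_g}.
$$
Let $\epsilon_k=\{t/(\nu_\ell n_k\delta_k^2)\}^{1/2}$. By hypothesis, $\epsilon_k$ is below any prescribed constant. Lemma B.1 gives, uniformly over $\|g\|\le2^{r+1}/\delta_k$,
$$
|\langle g,\hat\mu_0-\mu_0\rangle|\le C\epsilon_k\le\tfrac14,\qquad|\langle g,\hat\mu_a-\mu_a\rangle|\le C\sigma\epsilon_k .
$$
Thus $g^\circ$ from Lemma 2.3(c) is feasible in (3.1), and every feasible $g$ has $\mathbb E\omega_g(Z_+)\in[1/2,3/2]$. By Lemma 2.3(b) and $\lambda\delta_k^2\ge C$, every feasible $g$ satisfies
$$
(\iota/4)I\preceq\Sigma_{\omega_g}\preceq2v_0^2I. \tag{A.2}
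$$
By Lemma 2.3(a) and (c), $q_{\omega_{g^\circ}}=A^\top\Sigma_{\omega_{g^\circ}}d_k$. The optimality of $\hat g$ now yields
$$
\|q_{\omega_k}\|_2\le C\lambda^{-1/2}\|d_k\|_2+C\sigma\epsilon_k. \tag{A.3}
$$

**Step 3: the pooled score.** Coordinate $j$ of the block statistic is
$$
Y_j=\det\begin{pmatrix}A^\top V&\omega_k(Z_+)R_-Z_-\\ V_{j\cdot}&\omega_k(Z_+)R_-x_{-,j}\end{pmatrix}.
$$
The $r+1$ columns are independent. Hadamard's inequality gives $\mathbb EY_j^2\le C\sigma^2/\delta_k^2$. Multilinearity gives
$$
\mathbb EY=\det(\Sigma_Z)\{m_{\omega_k}(w)-\tilde\Gamma q_{\omega_k}\}.
$$
Multiplying Lemma 2.3(a) by $I-\Gamma A^\top$ shows that $m_\omega(w)=\Gamma q_\omega+(I-\Gamma A^\top)\Sigma_\omega d_k$. Therefore
$$
\mathbb EY=\det(\Sigma_Z)\big\{\Sigma_{\omega_k}d_k-\Gamma A^\top\Sigma_{\omega_k}d_k-(\tilde\Gamma-\Gamma)q_{\omega_k}\big\}. \tag{A.4}
$$

Let $G=\sum_k\alpha_k\det(\Sigma_Z^{(k)})\Sigma_{\omega_k}^{(k)}$. By (A.2), $G$ is symmetric with eigenvalues in $[c_1,C_1]$, where $c_1=4^{-r-1}\iota$. Put $\zeta_\ell=\{st/(\nu_\ell N_\delta)\}^{1/2}$.

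Since $\sum_k\alpha_k^2/(n_k\delta_k^2)=1/N_\delta$, each coordinate of a pooled group average has variance at most $C\sigma^2\zeta_\ell^2/s$. By Lemma B.1, $\hat S$ differs from the pooled mean by at most $C\sigma\zeta_\ell/\sqrt s$ in every coordinate. Also, by Cauchy–Schwarz and $|\mathcal L|\le s/\psi$,
$$
\sqrt\psi\sum_k\alpha_k\epsilon_k\le\Big(\frac{\psi|\mathcal L|t}{\nu_\ell N_\delta}\Big)^{1/2}\le\zeta_\ell .
$$
Combine these two bounds with (A.1), (A.3), (A.4), $\psi\le1/\lambda$ and $\|d_k-\Delta\|_2\le\eta$. For all $|I|\le s+s'$, we obtain
$$
\|(\hat S-G\Delta)_I\|_2\le C\eta+C\big(\lambda^{-1}+\sqrt{s/p}\big)\|\Delta\|_2+C\sigma\zeta_\ell. \tag{A.5}
$$

In part (b), $\Sigma_{\omega_k}=\Sigma_u$, $\|q_{\omega_k}\|_2\le C\sigma$ and $\mathbb EY_j^2\le C\sigma^2$. The same calculation gives (A.5) with $\zeta_\ell=\{st/(\nu_\ell N)\}^{1/2}+\sqrt\psi$.

In both parts, $\nu_\ell\ge1/(4T)$ and the hypotheses make $(1+\sqrt{s\lambda/p})\zeta_\ell$ smaller than any prescribed constant. With $a=c_1/(4C_1)$, we conclude that
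$$
\|(\hat S-G\Delta)_I\|_2\le aC_1\|\Delta\|_2+C(\eta+\zeta_\ell). \tag{A.6}
$$

**Step 4: contraction.** Let $z=w+\hat S/C_1$. Let $I$ be the union of $\operatorname{supp}(\beta)$ and the $s'$ retained indices.

The vector $z_I-w_\ell$ has at most $s$ nonzero entries. None exceeds in absolute value any of the at least $s'-s$ retained entries outside $\operatorname{supp}(\beta)$. Hence, for large $C_0$,
$$
\|z_I-w_\ell\|_2^2\le\frac s{s'-s}\|z_I-\beta\|_2^2\le a^2\|z_I-\beta\|_2^2 .
$$
Now $z-\beta=-(I_p-G/C_1)\Delta+(\hat S-G\Delta)/C_1$ and $\|I_p-G/C_1\|_2\le1-4a$. By (A.6),
$$
\|w_\ell-\beta\|_2\le(1+a)(1-3a)\|\Delta\|_2+C(\eta+\zeta_\ell)\le(1-a)\|w_{\ell-1}-\beta\|_2+C(\eta+\zeta_\ell).
$$
Finally, $\nu_\ell^{-1/2}\le2(T-\ell+1)$, the series $\sum_j(j+1)(1-a)^j$ converges, and $(1-a)^T\|\beta\|_2\le N^{-1/2}$. Iterating proves both parts. ∎

### A.2 Proof of Theorem 3.2

**Step 1: a family of factor laws.** Let $h(z)=\sin z-\frac12e^{3/2}\sin2z$. This function is odd, bounded and Lipschitz, and it is orthogonal to $z$ under $N(0,1)$. For small $\kappa\ge0$, let $F_\kappa$ have density $1+\kappa h\ge1/2$ with respect to $N(0,1)$.

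The law $F_\kappa$ is standardized and sub-Gaussian. Its characteristic function is
$$
e^{-\theta^2/2}\{1+i\kappa H_0(\theta)\},\qquad H_0(\theta)=e^{-1/2}\big(\sinh\theta-\tfrac12\sinh2\theta\big).
$$
Hence $\operatorname{Im}\Lambda''=\kappa H_0''+O(\kappa^2)$ on $[0,1/2]$. By Lemma 2.1(a), independent $F_\kappa$ factors have $\delta(f)\ge c\kappa$. In domain $k$ we use $\kappa_k=C\delta_k$.

**Step 2: alternatives with equal covariances.** This step adapts the Gaussian construction of Fu and Jiang (2025). Let $p_0=\lfloor p/2\rfloor$. Choose $b_1,\dots,b_r$ with $\|b_a\|_2^2=\lambda$, each constant on its support. The supports are disjoint, have size $\lfloor p/(2r)\rfloor$, and avoid the first $p_0$ coordinates.

By Massart (2007, Lemma 4.10), there are at least $\exp\{cs\log(p/s)\}$ subsets of $\{1,\dots,p_0\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$. Let $\mathcal V_\rho$ consist of their indicator vectors multiplied by $\rho/\sqrt s$. Its elements have norm $\rho$. They are separated by $\rho/\sqrt2$ in $\ell_2$ and by $\rho\sqrt s/2$ in $\ell_1$.

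For $v\in\mathcal V_\rho$, use in every domain
$$
B=(b_1+v,b_2,\dots,b_r),\quad\Sigma_u=I-b_1v^\top-vb_1^\top-vv^\top,\quad\beta=-v,\quad\varphi=(1,0,\dots,0)^\top, \tag{A.7}
$$
with Gaussian $u$ and an independent $N(0,1)$ error. We have
$$
\|\Sigma_u-I\|_2\le\rho\sqrt\lambda+\rho^2,\qquad\|\Sigma_u-I\|_1\le C\rho\sqrt{\lambda p/s}+\rho^2,\qquad\|v\|_\infty^2=\rho^2/s.
$$
Since $\psi\le s\lambda/p$, Assumption 1 holds whenever $\rho^2\le c\psi$. Direct calculation gives
$$
\operatorname{cov}(x)=I+\sum_ab_ab_a^\top,\qquad\operatorname{cov}(x,y)=b_1,\qquad\operatorname{var}(y)=2-\rho^2 .
$$
None of these depends on $v$.

**Step 3: information in one observation.** The coordinates on the supports of $b_2,\dots,b_r$ are independent of all other observed variables, and their law does not depend on $v$. We discard them.

If $f_1$ were Gaussian, $(x,y)$ would have a Gaussian law $\mathbb G$ not depending on $v$. Under $\mathbb G$, the first $p_0$ coordinates of $x$ are standard normal and independent of the vector $O$ formed by the other coordinates and $y$. Their covariance with $f_1$ is $v$. The covariance of $O$ with $f_1$ does not depend on $v$, because $\operatorname{cov}(y,f_1)=1-\rho^2$. Thus, in the Gaussian model,
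$$
f_1\mid(x,y)\sim N\big(v^\top x+m(O),\tau^2\big),
$$
with $m$ and $\tau$ not depending on $v$.

When $f_1\sim F_\kappa$, the density of $(x,y)$ with respect to $\mathbb G$ is therefore
$$
L_v=1+\kappa\bar h\big(v^\top x+m(O)\big)\ge\tfrac12,
$$
where $\bar h$ is the convolution of $h$ with $N(0,\tau^2)$. The Lipschitz constant of $\bar h$ is at most that of $h$. Hence
$$
D_{KL}(\mathbb P_v\,\|\,\mathbb P_{v'})\le\mathbb E_{\mathbb G}\frac{(L_v-L_{v'})^2}{L_{v'}}\le C\kappa^2\|v-v'\|_2^2 .
$$
The divergence for the whole sample is at most $CN_\delta\rho^2$. Fano's inequality, with $\rho^2=c\{\psi\wedge s\log(p/s)/N_\delta\}$, gives the middle term.

**Step 4: the other terms.** Keep the factor laws, and take $B=(b_1,\dots,b_r)$, $\Sigma_u=I$ and $\varphi=0$. For coefficients supported on the first $p_0$ coordinates, the divergence per observation is half their squared distance.

Letting all domains share a coefficient in $\mathcal V_\rho$, with $\rho^2=cs\log(p/s)/N$, gives the first term by Fano's inequality. For the third term, set all source coefficients to zero. Let $\beta$ range over the first $p_0$ coordinate vectors multiplied by $c(\eta\wedge\sqrt{\log p/n_0})$, and apply Fano's inequality again.

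The largest of the three terms is at least a third of their sum. ∎

### A.3 Proof of Corollary 3.1

Take $t=C\log p$. If $s\log p/N_\delta>\psi$, apply Theorem 3.1(b). Otherwise $N_\delta\ge s\log p/\psi$. Since
$$
\psi(1+s\lambda/p)\log p\le\psi\log p+s\log p/p
$$
is small, the condition on $N_\delta$ in Theorem 3.1(a) holds, and we apply that part. Theorem 3.2 gives the matching lower bound, because $\log(p/s)\ge\epsilon\log p$.

Both estimators are $s'$-sparse, which gives the $\ell_1$ upper bound. The $\ell_1$ separation of $\mathcal V_\rho$ gives the $\ell_1$ lower bound. ∎

### A.4 Proof of Theorem 3.3

Let $\kappa=c'(\lambda\log N)^{-1/2}$ for a small constant $c'$, and let $\rho^2=c\psi$. Fix $v\in\mathcal V_\rho$, and use the parameters (A.7) with $v$ and with $-v$.

Take $f_2,\dots,f_r$ independent with law $F_\kappa$. Take the part of $u$ orthogonal to $b_1$ and $v$ to be standard Gaussian and independent of everything else. It remains to match the laws of $X_1=b_1^\top x/\sqrt\lambda$, $X_2=v^\top x/\rho$ and $y$. These satisfy
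$$
X_1=\sqrt\lambda f_1+U_1,\qquad X_2=\pm\rho f_1+U_2,\qquad y\pm\rho X_2=f_1+\mathcal E. \tag{A.8}
$$
The covariance $\Sigma_\pm$ of $(U_1,U_2,\mathcal E)$ prescribed by (A.7) has eigenvalues in $[1/2,2]$, and $\mathcal E$ is uncorrelated with $(U_1,U_2)$.

For $z\in\mathbb R^3$, write $z_0=\sqrt\lambda z_1$ and define
$$
q(z)=\kappa\{(z_0+z_3)^3+3z_2^2(z_0+\rho^2z_3)-3\rho^4z_3^3\},
$$
$$
q_\pm(z)=q(z_1,z_2\pm\rho z_3,z_3)-\kappa(z_0\pm\rho z_2+z_3)^3 .
$$
Expansion gives
$$
q_\pm(z)/\kappa=3(1-\rho^2)z_0z_2^2\mp3\rho z_0^2z_2\mp\rho^3z_2^3+z_3^2\{3\rho^2z_0\pm(6\rho^3-3\rho)z_2\}.
$$
Thus $q_\pm$ is even in $z_3$. Since $\rho\le\lambda^{-1/2}$, its coefficients as a polynomial in $(z_1,z_2,z_3)$ are at most $C\kappa\sqrt\lambda$ in absolute value.

First give $f_1$ and $(U_1,U_2,\mathcal E)$ the product of the signed densities of Lemma B.2 associated with
$$
z^2/2+\kappa z^3\qquad\text{and}\qquad z^\top\Sigma_\pm z/2+q_\pm(z).
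$$
By (A.8), the image signed measure of $(X_1,X_2,y)$ has Fourier transform $\exp\{-\xi^\top\Sigma\xi/2+q(i\xi)\}$. Here $\Sigma$ is the common covariance computed in Step 2 of Section A.2. This measure is the same for both signs.

Now replace each signed density by the probability density supplied by Lemma B.2. Means and covariances are preserved, and fourth moments are bounded. The error is symmetric given $u$, and $(u,\mathcal E)$ is independent of $f$. Hence Assumption 1 holds.

The log characteristic function of $f_1$ satisfies $\operatorname{Im}\Lambda_1''(\theta)=-6\kappa\theta+O(e^{-c/\kappa^2})$ on $[0,1/2]$. By Lemma 2.1(a), $\delta(f)\ge c\kappa$. This is at least $\max_k\delta_k$ if the constant in the theorem is small enough.

The laws of the two full samples are within total variation distance $CN\exp\{-c/(\lambda\kappa^2)\}$, which is at most $1/2$ for small $c'$. The two coefficient vectors are $2\rho$ apart. Le Cam's two-point inequality completes the proof. ∎

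### A.5 Proof of Proposition 3.1

We use a differentiation argument of Darmois–Skitovich type (Kagan et al., 1973). In this proof primes on parameters mark the second model, and the first model has independent non-Gaussian factors. Let $\Delta=\beta'-\beta$, let $B_a$ be column $a$ of $B$, and let $P'$ project onto the column space of $B'$.

Near the origin, the log characteristic function of $(x,y)$ at $(\theta,\tau)$ is
$$
\Lambda_f\{B^\top(\theta+\tau\beta)+\tau\varphi\}+\Lambda_u(\theta+\tau\beta)+\Lambda_{\mathcal E}(\tau),
$$
and it has the analogous form in the second model. The operator $(\partial_\tau-\beta^\top\nabla_\theta)(\partial_\tau-\beta'^\top\nabla_\theta)$ removes the idiosyncratic term from both expressions. Setting $\tau=0$, we find that
$$
\sum_a\gamma_a\Lambda_a''(B_a^\top\theta),\qquad\gamma_a=\varphi_a(\varphi_a-B_a^\top\Delta),
$$
is a function of $B'^\top\theta$.

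Differentiate in a direction $\theta_0$ with $P'\theta_0=0$. Since $B^\top$ is onto, $\sum_a\gamma_a(B_a^\top\theta_0)\Lambda_a'''(z_a)=0$ for all small $z$. Each summand is therefore constant. By Marcinkiewicz's theorem, $\Lambda_a'''$ can be constant near zero only if $f_a$ is Gaussian. Hence, for every $a$, either $(I-P')B_a=0$ or $\varphi_a\in\{0,B_a^\top\Delta\}$.

Equality of the covariances of $x$ gives $(I-P')BB^\top=(I-P')(\Sigma_u'-\Sigma_u)$, so $\|(I-P')B\|_2\le C\lambda^{-1/2}$. Equality of $\operatorname{cov}(x,y)$ gives $(I-P')\Sigma_u'\Delta=(I-P')B\varphi$. By the preceding paragraph, the right side has norm at most
$$
C\lambda^{-1/2}\|B^\top\Delta\|_2\le C\sqrt{s/p}\,\|\Delta\|_2 .
$$
Also $\|P'\Delta\|_2\le C\sqrt{s/p}\,\|\Delta\|_2$. It follows that
$$
\iota\|\Delta\|_2^2\le\Delta^\top\Sigma_u'\Delta\le C\sqrt{s/p}\,\|\Delta\|_2^2,
$$
which forces $\Delta=0$. ∎

## Appendix B: Proof of Auxiliary Lemmas

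**Proof of Lemma 2.1.** Let $\phi$ be the characteristic function of $f$, let $\Lambda=\log\phi$, and put $\theta=\xi/\sqrt2$. For $\|\xi\|_2\le1$ we have $|\phi(\theta)-1|\le1/4$, and
$$
\mathbb E[(1-f_-^\top Qf_-)e^{i\xi^\top f_+}]=\phi(\theta)^2\big[1+\operatorname{tr}\{Q\nabla^2\Lambda(\theta)\}\big]. \tag{B.1}
$$
Recall that a characteristic function that agrees with a Gaussian one near zero is Gaussian.

(a) The bracket equals $1+\sum_aQ_{aa}\Lambda_a''(\theta_a)$. It can vanish identically exactly when some $\Lambda_a''$ is constant, which proves the first claim.

For the second, note that $|\Lambda_a''|\le4$. If $\sum_a|Q_{aa}|\le1/8$, the bracket has modulus at least $1/2$. Otherwise take its imaginary part. The functions $\operatorname{Im}\Lambda_a''(\theta_a)$ are odd, hence mutually orthogonal on the ball, and some $|Q_{aa}|$ exceeds $1/(8r)$. Both cases give the stated bound.

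(b) Suppose that the bracket vanishes. Averaging over rotations, we may take $Q=I/r$. Then $\Lambda(\theta)+\|\theta\|_2^2/2$ is harmonic and radial, so it is zero. The converse is immediate.

(c) If (B.1) vanished, analytic continuation would show that every exponential tilt of $f$ has a covariance matrix $S$ with $\operatorname{tr}(QS)=1$. Tilt toward a point of the support that is farthest from the origin. The tilted laws concentrate at that point, so $S\to0$, a contradiction. ∎

**Proof of Lemma 2.2.** Cauchy–Schwarz gives $\|\mathbb E(\|x\|_2^2xx^\top)\|_2\le Cp\lambda$. The truncation bias of $\hat\Sigma$ is therefore at most $C\lambda/C_0$.

The summands have norm at most $C_0p$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), with probability at least $1-e^{-3t}$,
$$
\|\hat\Sigma-\mathbb E\hat\Sigma\|_2\le C\big(\sqrt{p\lambda t/m}+C_0pt/m\big).
$$
Since $\|\Sigma_u\|_2\le v_0^2$, the constants can be chosen so that $\|\hat\Sigma-BB^\top\|_2\le\epsilon\lambda$, for any prescribed small $\epsilon$.

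Put $A^{(0)}=\hat P\hat D^{-1/2}$ and $A^{(1)}=BB^\top A^{(0)}\hat D^{-1}$. Weyl's inequality gives $\hat D\succeq(1-\epsilon)\lambda I$. From $A^{(0)\top}\hat\Sigma A^{(0)}=I$ and $A^{(0)}=\hat\Sigma A^{(0)}\hat D^{-1}$, we obtain
$$
\|A^{(0)\top}BB^\top A^{(0)}-I\|_2\le2\epsilon,\qquad\|A^{(0)}-A^{(1)}\|_F\le C\epsilon\lambda^{-1/2}.
$$
The rows of $A^{(1)}$ lie in the ball onto which we project. Hence $\|A-A^{(1)}\|_F\le\|A^{(0)}-A^{(1)}\|_F$, and so $\|(A-A^{(0)})^\top B\|_2\le C\epsilon$. This proves (2.2). ∎

**Proof of Lemma 2.3.** (a) We have
$$
y_--x_-^\top w=f_-^\top(\varphi+B^\top d)+u_-^\top d+\mathcal E_- .
$$
The term $\mathcal E_-$ has mean zero given $(f,f',u,u')$, so it contributes nothing. Exchanging $u$ and $u'$ preserves the law of $(f,f',u,u')$, fixes $Z_+$ and $f_-$, and changes the sign of $u_-$. Thus $\mathbb E[\omega(Z_+)u_-f_-^\top]=0$. Substituting $x_-=Bf_-+u_-$ gives the identity.

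(b) The variable $\omega(Hf_+)$ is independent of $u_-$. For a unit vector $a$, it follows that
$$
a^\top\{\Sigma_\omega-\mathbb E\omega(Z_+)\Sigma_u\}a=\mathbb E\big[\{\omega(Z_+)-\omega(Hf_+)\}\{(a^\top u_-)^2-a^\top\Sigma_ua\}\big].
$$
The first factor is bounded in absolute value by $L\|A^\top u_+\|_2$, whose $L^2$ norm is at most $CL\lambda^{-1/2}$. Apply Cauchy–Schwarz.

(c) Let $g_1$ be the function inside the modulus in (2.1), at a minimizing $Q$. Put $g^*=g_1/\delta(f)^2$ on the unit ball and $g^*=0$ elsewhere. Then $\|g^*\|=1/\delta(f)$. The normal equations for $Q$ give
$$
\mathbb E[\omega_{g^*}(f_+)f_-f_-^\top]=0,\qquad\mathbb E\omega_{g^*}(f_+)=1 .
$$
Let $\chi(\xi)=\mathbb E\exp(i\xi^\top H^{-1}A^\top u_+)$. On the unit ball, $|\chi-1|\le C/\lambda\le1/2$. Define
$$
\omega^\circ(z)=\operatorname{Re}\int_{\|\xi\|_2\le1}\overline{g^*(\xi)}\,\frac{\exp(i\xi^\top H^{-1}z)}{\chi(\xi)}\,d\xi .
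$$
Independence gives $\mathbb E\{\omega^\circ(Z_+)\mid f,f'\}=\omega_{g^*}(f_+)$. Hence $\omega^\circ(Z_+)$ has mean one and $\Phi_{\omega^\circ}=0$.

The change of variables $\xi\mapsto H^{-\top}\xi$ maps the unit ball into the ball of radius $2$. It writes $\omega^\circ$ as $\omega_{g^\circ}$, with $\|g^\circ\|^2\le4|\det H|\,\|g^*\|^2\le2^{r+2}/\delta(f)^2$. ∎

**Lemma B.1.** Let $Y_1,\dots,Y_J$ be independent random elements of a separable normed space, with $\mathbb E\|Y_i-\mu\|^2\le\sigma^2$. With probability at least $1-e^{-J/8}$, their median is within $6\sigma$ of $\mu$.

*Proof.* By the Markov and Hoeffding inequalities, more than half of the points lie within $2\sigma$ of $\mu$ with the stated probability. The minimal radius in the definition of the median is then at most $4\sigma$. The minimizing ball contains one of these points. ∎

**Lemma B.2.** Let $d\le3$ and $\mathcal K(z)=z^\top\Sigma z/2+q(z)$ on $\mathbb R^d$. Suppose that $I/2\preceq\Sigma\preceq2I$, and that $q$ is a real homogeneous cubic whose coefficients are at most $\epsilon\le c$ in absolute value. Let $h$ be the real function with $\int e^{i\xi^\top z}h(z)\,dz=e^{\mathcal K(i\xi)}$. Then there is a probability density $\tilde h$ with mean zero, covariance $\Sigma$ and fourth moments bounded by an absolute constant, such that
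$$
\int(1+\|z\|_2^4)\,|h-\tilde h|\le Ce^{-c/\epsilon^2}.
$$
If $\mathcal K$ is even in its last coordinate, so is $\tilde h$.

*Proof.* Since $q(i\xi)$ is purely imaginary, $h$ is a Schwartz function. For a small absolute constant $c_0$ and real $\zeta$ with $\|\zeta\|_2\le c_0/\epsilon$, we have $I/4\preceq\nabla^2\mathcal K(\zeta)\preceq4I$. The inversion contour can therefore be shifted:
$$
h(z)=\frac{e^{\mathcal K(\zeta)-\zeta^\top z}}{(2\pi)^d}\int\exp\Big[i\xi^\top\{\nabla\mathcal K(\zeta)-z\}-\tfrac12\xi^\top\nabla^2\mathcal K(\zeta)\xi-iq(\xi)\Big]d\xi .
$$
Take $\zeta$ in the direction of $z$, with norm $(\|z\|_2/4)\wedge(c_0/\epsilon)$. This gives
$$
|h(z)|\le C\exp\{-c(\|z\|_2^2\wedge\|z\|_2/\epsilon)\}. \tag{B.2}
$$

Now let $z\in\mathcal D=\{z:\|z\|_2\le c_0/(9\epsilon)\}$. The function $\mathcal K(\zeta)-\zeta^\top z$ vanishes at $\zeta=0$ and is positive on the sphere $\|\zeta\|_2=c_0/\epsilon$. It therefore has an interior minimizer, at which $\nabla\mathcal K(\zeta)=z$. For this $\zeta$, the integral equals
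$$
\int e^{-\xi^\top\nabla^2\mathcal K(\zeta)\xi/2}\cos q(\xi)\,d\xi\ge c-C\epsilon^2>0 .
$$
Thus $h>0$ on $\mathcal D$.

By (B.2), restricting $h$ to $\mathcal D$ changes it by at most $Ce^{-c/\epsilon^2}$ in the weighted $L^1$ norm of the statement. The moments of $h$ up to order four are within $C\epsilon$ of those of $N(0,\Sigma)$, and they agree exactly up to order two. Hence the Gram matrix of the monomials of degree at most two under $h1_{\mathcal D}$ has a bounded inverse.

There is consequently a unique polynomial $P$ of degree at most two such that $\tilde h=(1+P)h1_{\mathcal D}$ has mass one, mean zero and covariance $\Sigma$. Its coefficients are $O(e^{-c/\epsilon^2})$, so $|P|\le1/2$ on $\mathcal D$. This gives the density and the stated bounds. The symmetry follows from the uniqueness of $P$. ∎
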